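\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}{Lemma}[section]
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Ys}{\mathcal{Y}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\begin{document}
\title[Output error minimization by BFN]{Output error minimization by back and forth nudging: bounded outputs without observability, and one versus two unbounded outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the back and forth nudging method with gains that tend to zero and have a divergent sum, and with the colocated feedback corrected by $e^{At}e^{A^*t}$. For every strongly continuous semigroup and every bounded output operator, the output error tends to its infimum, provided that there are finitely many outputs or that the gains are monotone or square summable. No observability is needed. For square summable gains, the estimates converge strongly to a minimizer whenever one exists. For exactly observable systems with skew-adjoint generator, we also prove convergence to the minimizer when the output operator is unbounded and admissible, provided that the system is well-posed or has a single output. With two admissible outputs, the output error can be unbounded for every nonsummable sequence of gains.
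\end{abstract}

\maketitle

\section{Introduction}

Suppose that the output of a linear system has been measured, with noise, on an interval $[0,T]$, and that the initial state is to be estimated. The variational approach selects the state whose output is closest to the measurement in $L^2$. The \emph{back and forth nudging} (BFN) method of Auroux and Blum \cite{AB05} instead runs an observer repeatedly across the interval, in alternating directions.

The two approaches were connected by Aalto in \cite[Theorem~3.1]{Aalto}. He showed that the BFN estimates converge to the minimizer of the output error if the generator $A$ is skew-adjoint, the output operator is bounded, the system is exactly observable, and the gains satisfy $\sum\kappa_j=\infty$ and $\sum\kappa_j^2<\infty$. In \cite[Theorem~3.2]{Aalto} a small bounded dissipation is allowed, and the feedback is multiplied by $e^{At}e^{A^*t}$. The method and related work are recalled in Section~\ref{sec:setup}.

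We keep this method and weaken the assumptions. In Section~\ref{sec:general} the output operator is bounded, but the semigroup is arbitrary and no observability is assumed. With the gains of \cite{Aalto}, the output error tends to its infimum for every measurement, and the estimates converge strongly to a minimizer whenever there is one. Moreover, the condition
\begin{equation}\label{G}
\kappa_j\to0,\qquad \sum_{j=1}^\infty\kappa_j=\infty
\end{equation}
alone suffices for minimizing the output error if there are finitely many outputs, if the gains are monotone, or if the system is exactly observable.

Section~\ref{sec:unbounded} treats skew-adjoint generators with unbounded, admissible output operators. Under exact observability and \eqref{G}, the estimates converge to the minimizer if the system is well-posed. They also converge for \emph{every} admissible scalar output. This case is harder, since the feedback is then not a small perturbation, however small the gain is.

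Section~\ref{sec:limits} shows the limits of these results. Condition \eqref{G} is necessary, the theorem on one admissible output fails for two outputs whatever nonsummable gains are used, and \eqref{G} alone is not enough for a general bounded output operator. Examples are given in Section~\ref{sec:examples}.

Hilbert spaces are complex and separable; real systems are covered by complexification. We write $[K,K']=KK'-K'K$, and $c$ denotes a constant that may change from line to line.

\section{Problem setup and the observers}\label{sec:setup}

Consider the model $\dot z=Az+f$ with output $Cz$. Here $A$ generates a strongly continuous semigroup on $\Xs$, the load $f\in L^1(0,T;\Xs)$ is known, and $C:\Xs\to\Ys$ is bounded unless stated otherwise. The measurement $y$ is an arbitrary element of $\Hs=L^2(0,T;\Ys)$. We subtract the response to $f$ from the states and from $y$, and so assume $f=0$. The output error is
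\[
J(x)=\tfrac12\norm{y-\Psi x}^2,\qquad (\Psi x)(t)=Ce^{At}x .
\]
Put $G=\Psi^*\Psi$ and $\Gamma=\Psi\Psi^*$. The system is \emph{exactly observable} if $G\ge\delta I$ for some $\delta>0$. Let $\chi$ be the orthogonal projection of $y$ onto $\ker\Psi^*$. Then $\inf J=\frac12\norm\chi^2$, and $x^o$ minimizes $J$ if and only if $y=\Psi x^o+\chi$.

Let $P(t)=e^{At}e^{A^*t}$, which equals $I$ if $A$ is skew-adjoint. Given $x_0\in\Xs$ and gains $\kappa_j>0$, the $j$th cycle of the method in \cite{Aalto} is
\begin{equation}\label{observers}
\dot z^\pm=Az^\pm\pm\kappa_jP(t)C^*(y-Cz^\pm),\qquad z^+(0)=x_{j-1},\quad z^-(T)=z^+(T),
\end{equation}
and the new estimate is $x_j=z^-(0)$. We have written the backward observer $z^-$ in the original time variable.

The terminal value problem for $z^-$ is solvable even if $-A$ is not a generator. Indeed, by the variation of constants formula, the mild solutions of the two differential equations are the functions $z^\pm(t)=e^{At}\xi^\pm(t)$ with
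\begin{equation}\label{xi}
\dot\xi^\pm=\pm\kappa_je^{A^*t}C^*(y-Ce^{At}\xi^\pm).
\end{equation}
These equations have bounded coefficients and can be solved in either direction. We take $\xi^+(0)=x_{j-1}$ and $\xi^-(T)=\xi^+(T)$. If $e^{AT}$ is injective, as for groups and analytic semigroups, this gives the only solution of \eqref{observers}. Otherwise it is the solution that we select.

For noise-free data, convergence in infinite dimensions was proved by Ramdani \emph{et al.} in \cite{RTW} under forward and backward stabilizability. Exact observability was removed by Haine in \cite{Haine} for skew-adjoint generators, and by Brivadis \emph{et al.} in \cite{BASG} for a class of time-varying systems, again for noise-free data and a constant gain. With noise, a constant gain minimizes a closed-loop cost different from $J$; see \cite[Section~3.3]{Aalto}, where it is remarked that this fact does not need observability. The extension to parameter estimation by Aalto in \cite{Aalto2} retains bounded outputs, exact observability and, for the open-loop cost, square summable gains. For diffusive equations, the backward observer without the factor $P$ is in general ill-posed, as shown by Auroux and Nodet in \cite{AN}; see also \cite{FTV} by Farhat \emph{et al.} Colocated feedback for well-posed systems is studied by Curtain and Weiss in \cite{CW}.

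Equations \eqref{xi} are a continuous analogue of a symmetric Kaczmarz sweep. For finite linear systems, the connection between small relaxation and least squares is due to Censor \emph{et al.} \cite{CEG} and Trummer \cite{Trummer}. Formula \eqref{cycle} below is the counterpart of the successive over-relaxation form of such sweeps, found by Bj\"orck and Elfving \cite{BE} and used for ill-posed problems by Kindermann and Leit\~ao \cite{KL}.

\section{Results}

All proofs rest on an exact formula for one cycle. Define $L$ on $\Hs$ by
\[
(Lu)(t)=Ce^{At}\int_0^te^{A^*s}C^*u(s)\,ds .
\]
Its adjoint is the same expression with the integral taken over $(t,T)$, so
\begin{equation}\label{split}
L+L^*=\Gamma\ge0 .
\end{equation}
For $\kappa>0$ we therefore have the contractions
\begin{gather*}
F_\kappa=(I+\kappa L)^{-1},\qquad D_\kappa=(I+\kappa^2LL^*)^{-1},\\
W_\kappa=F_\kappa^*F_\kappa=(I+\kappa\Gamma+\kappa^2LL^*)^{-1}.
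\end{gather*}
Write $r_j=y-\Psi x_j$ and $\bar r_j=\frac12(r_{j-1}+r_j)$.

\begin{lma}\label{lma:cycle}
For every $j\ge1$,
\begin{align}
x_j-x_{j-1}&=2\kappa_j\Psi^*W_{\kappa_j}r_{j-1}\label{cycle}\\
&=2\kappa_j\Psi^*D_{\kappa_j}\bar r_j.\label{midpoint}
\end{align}
\end{lma}

\begin{proof}
Let $\kappa=\kappa_j$ and $u^\pm=\kappa(y-Cz^\pm)$. Integrating \eqref{xi} gives $Cz^+=\Psi x_{j-1}+Lu^+$ and $Cz^-=\Psi x_{j-1}+\Gamma u^++L^*u^-$, and hence
\begin{equation}\label{loops}
\begin{gathered}
u^+=\kappa F_\kappa r_{j-1},\qquad u^-=\kappa F_\kappa^*(r_{j-1}-\Gamma u^+),\\
x_j=x_{j-1}+\Psi^*(u^++u^-).
\end{gathered}
\end{equation}
Identity \eqref{split} is equivalent to
\begin{equation}\label{Fid}
F_\kappa+F_\kappa^*-\kappa F_\kappa^*\Gamma F_\kappa=2F_\kappa^*F_\kappa .
\end{equation}
Thus $u:=u^++u^-=2\kappa W_\kappa r_{j-1}$, which gives \eqref{cycle}. Since $r_j=r_{j-1}-\Gamma u$, we also have $(I+\kappa^2LL^*)u=2\kappa r_{j-1}-\kappa\Gamma u=2\kappa\bar r_j$, which gives \eqref{midpoint}.
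\end{proof}

We shall often use the following elementary fact. If nonnegative numbers satisfy $a_j\le(1-t_j)a_{j-1}+t_jb_j$, with $t_j\le1$ and $\sum t_j=\infty$, then
\begin{equation}\label{scalar}
a_n\le a_0+\max_{j\le n}b_j,\qquad \limsup_j a_j\le\limsup_j b_j .
\end{equation}
Under \eqref{G} we may also assume that all gains are as small as needed, by taking a later estimate as $x_0$. The increments \eqref{cycle} are orthogonal to $\ker\Psi$, so this does not change the minimizer nearest to $x_0$.

\subsection{Systems with general generator}\label{sec:general}

The first theorem applies to all measurements, including those for which $J$ has no minimizer.

\begin{thm}\label{thm:output}
Let $A$ generate a strongly continuous semigroup, let $C$ be bounded, and let the gains satisfy \eqref{G}. Assume at least one of the following:
\begin{itemize}
\item[(a)] $C$ is a Hilbert--Schmidt operator, as is the case if $\dim\Ys<\infty$;
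\item[(b)] $\sum_j|\kappa_{j+1}^2-\kappa_j^2|<\infty$, as is the case if the gains are nonincreasing or square summable.
\end{itemize}
Then, for all $y\in\Hs$ and $x_0\in\Xs$, we have $J(x_j)\to\inf J$, or equivalently $r_j\to\chi$. If $J$ has no minimizer, then $\norm{x_j}\to\infty$.
\end{thm}

\begin{proof}
The equivalence follows from $\norm{r_j}^2=\norm\chi^2+\norm{r_j-\chi}^2$.

(a) The kernel of $L$ is bounded in the Hilbert--Schmidt norm, so $L$ and $\Gamma$ are Hilbert--Schmidt operators. Let $(\phi_i)$ be an orthonormal basis of $(\ker\Psi^*)^\perp$ with $\Gamma\phi_i=\lambda_i\phi_i$, $\lambda_i>0$. The sequence $\beta_i=\lambda_i+\norm{LL^*\phi_i}$ is in $\ell^2$. We may assume $\kappa_j\le\eta\le1$, where $2\eta\norm\Gamma\le1$ and $2\eta\norm\beta_{\ell^2}\le1$. By \eqref{cycle},
\[
r_j=(I-2\kappa_j\Gamma)r_{j-1}+2\kappa_j\Gamma(\kappa_j\Gamma+\kappa_j^2LL^*)W_{\kappa_j}r_{j-1}.
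\]
So the numbers $a_{i,j}=|\ip{r_j,\phi_i}|$ satisfy
\[
a_{i,j}\le(1-2\kappa_j\lambda_i)a_{i,j-1}+2\kappa_j\lambda_i\cdot\kappa_j\beta_i\norm{r_{j-1}}.
\]
By \eqref{scalar}, $a_{i,n}\le a_{i,0}+\eta\beta_i\max_{j<n}\norm{r_j}$. Since $\norm{r_n}^2=\norm\chi^2+\sum_ia_{i,n}^2$, Minkowski's inequality gives
\[
\norm{r_n}\le\norm{r_0}+\tfrac12\max_{j<n}\norm{r_j},
\]
and so $\norm{r_n}\le2\norm{r_0}$ for all $n$. The second part of \eqref{scalar} now shows that $a_{i,n}\to0$ for each $i$. The bound $a_{i,0}+2\eta\beta_i\norm{r_0}$ is square summable in $i$, so $r_n\to\chi$ by dominated convergence.

(b) Write $|r|_j^2=\ip{D_{\kappa_j}r,r}$. By \eqref{midpoint},
\[
|r_j|_j^2-|r_{j-1}|_j^2=-2\re\ip{D_{\kappa_j}\bar r_j,\Psi(x_j-x_{j-1})}=-\kappa_j^{-1}\norm{x_j-x_{j-1}}^2\le0 .
\]
The spectral theorem for $LL^*$ then gives
\[
|r_j|_j^2\le\big(1+\norm L^2|\kappa_j^2-\kappa_{j-1}^2|\big)\,|r_{j-1}|_{j-1}^2 ,
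\]
so $|r_j|_j^2$ has a finite limit $a$. Since $D_{\kappa_j}\to I$ in norm, $\norm{r_j}^2\to a$. Then $r_j-r_{j-1}\to0$ by \eqref{cycle}, and so $|\bar r_j|_j^2\to a$ as well. For any $x\in\Xs$ and $\rho=y-\Psi x$, formula \eqref{midpoint} yields
\[
\norm{x_j-x}^2-\norm{x_{j-1}-x}^2=4\kappa_j\re\ip{D_{\kappa_j}\bar r_j,\rho-\bar r_j}\le2\kappa_j\big(\norm\rho^2-|\bar r_j|_j^2\big).
\]
If $a>\norm\rho^2$, the right-hand sides would sum to $-\infty$, which is impossible. Thus $\lim J(x_j)=a/2\le J(x)$ for every $x$.

In both cases, any weak cluster point of $(x_j)$ minimizes $J$, by weak lower semicontinuity. This proves the last assertion.
\end{proof}

We turn to the estimates themselves.

\begin{thm}\label{thm:state}
Let $A$ generate a strongly continuous semigroup, let $C$ be bounded, let the gains satisfy \eqref{G}, and let $y\in\Hs$ and $x_0\in\Xs$.
\begin{itemize}
\item[(a)] If the system is exactly observable, then $x_j$ converges strongly to the minimizer $x^o$ of $J$. If moreover $\kappa_j=\kappa j^{-p}$ with $0<p<1$, then $\norm{x_j-x^o}=O(j^{-2p})$.
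\item[(b)] If $\sum\kappa_j^5<\infty$ and $J$ has a minimizer, then $x_j$ converges strongly to the minimizer $x^o$ nearest to $x_0$.
\end{itemize}
\end{thm}

\begin{proof}
The error $\eps_j=x_j-x^o$ is orthogonal to $\ker\Psi$. Since $\Gamma\chi=0$, we have $W_\kappa\chi=\chi-\kappa^2W_\kappa LL^*\chi$, and \eqref{cycle} becomes
\begin{equation}\label{error}
\eps_j=\eps_{j-1}-2\kappa_j\Psi^*W_{\kappa_j}\big(\Psi\eps_{j-1}+\kappa_j^2LL^*\chi\big).
\end{equation}
We may assume $2\kappa_j\norm G\le1$ and $W_{\kappa_j}\ge\frac12I$.

(a) From \eqref{error}, $\norm{\eps_j}\le(1-\delta\kappa_j)\norm{\eps_{j-1}}+c\kappa_j^3$, so $\eps_j\to0$ by \eqref{scalar}. For $\kappa_j=\kappa j^{-p}$ we have $\kappa_{j-1}^2/\kappa_j^2=1+o(\kappa_j)$. Hence $a_j=\norm{\eps_j}/\kappa_j^2$ eventually satisfies $a_j\le(1-\delta\kappa_j/2)a_{j-1}+c\kappa_j$, and is bounded.

(b) If $2\kappa\norm K^2\le1$ and $d'=d-2\kappa K^*(Kd-v)$, then
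\begin{equation}\label{energy}
\begin{split}
\norm{d'}^2&\le\norm d^2-4\kappa\re\ip{Kd-v,Kd}+2\kappa\norm{Kd-v}^2\\
&=\norm d^2-2\kappa\norm{Kd}^2+2\kappa\norm v^2 .
\end{split}
\end{equation}
Apply this to \eqref{error} with $K=F_{\kappa_j}\Psi$ and $v=-\kappa_j^2F_{\kappa_j}LL^*\chi$. Summing over $j$ gives $\sum\kappa_j\norm{\Psi\eps_{j-1}}^2<\infty$. Next rewrite \eqref{error} as
\begin{gather*}
\eps_j=\eps_{j-1}-2\kappa_j\Psi^*(\Psi\eps_{j-1}-v_j),\\
v_j=(I-W_{\kappa_j})\Psi\eps_{j-1}-\kappa_j^2W_{\kappa_j}LL^*\chi ,
\end{gather*}
so that $\sum\kappa_j\norm{v_j}^2<\infty$. Fix $m$ and let $g_n=\prod_{j=m+1}^n(I-2\kappa_jG)\eps_m$. By the spectral theorem and \eqref{G}, $g_n\to0$. The difference $\eps_n-g_n$ satisfies the same recursion as $\eps_n$ and vanishes at $n=m$. So \eqref{energy} with $K=\Psi$ gives
\[
\limsup_n\norm{\eps_n}^2\le2\sum_{j>m}\kappa_j\norm{v_j}^2 .
\]
Letting $m\to\infty$ finishes the proof.
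\end{proof}

Each part of Theorem~\ref{thm:state} contains both Theorem~3.1 and Theorem~3.2 of \cite{Aalto}.

\subsection{Systems with skew-adjoint generator and unbounded output}\label{sec:unbounded}

Let $A$ be skew-adjoint and let $C$ be bounded from the domain of $A$, with the graph norm, to $\Ys$. We assume that $C$ is \emph{admissible}, meaning that $\Psi$ extends to a bounded operator from $\Xs$ to $\Hs$. This is just what is needed for $J$ to be continuous on $\Xs$.

We first specify the observers. Let $E_n$ be the spectral projection of $-iA$ for $[-n,n]$. The \emph{truncated system} has state space $E_n\Xs$, bounded output operator $C_n=CE_n$, and transfer function
\[
H_n(s)=C_n(s-A)^{-1}C_n^*+N_n,\qquad \re s>0 .
\]
Here $N_n$ are any bounded skew-adjoint operators on $\Ys$ such that $H_n(1)$ converges $*$-strongly, that is, strongly together with its adjoint. They exist because
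\begin{equation}\label{realpart}
H_n(s)+H_n(s)^*=2(\re s)\,C(s-A)^{-1}E_n\big(C(s-A)^{-1}\big)^*\ge0
\end{equation}
converges strongly. Since
\[
H_n(s)-H_n(1)=(1-s)\,C(s-A)^{-1}E_n\big(C(1+A)^{-1}\big)^*,
\]
$H_n(s)$ has a $*$-strong limit $H(s)$ for all $\re s>0$. This is a transfer function of the triple $(A,C^*,C)$, and the choice of $N_n$ affects it only by a skew-adjoint constant. For bounded $C$, the choice $N_n=0$ gives the setting of Section~\ref{sec:setup}. The system is \emph{well-posed} if $H$ is bounded on some right half-plane.

The observers are obtained by closing the loop $u=\kappa(y-\text{output})$ around this system and, in reversed time, around its dual $(-A,C^*,C)$, whose transfer function is $H(\bar s)^*$. Explicitly, a cycle is given by \eqref{loops}, where $F_\kappa$ is now the causal time-invariant operator on $\Hs$ with the contractive transfer function $(I+\kappa H)^{-1}$. We keep the notation $W_\kappa=F_\kappa^*F_\kappa$.

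Plancherel's theorem on the line $\re s=1$ and dominated convergence give the following fact.
\begin{itemize}
\item[$(*)$] If contractive transfer functions converge $*$-strongly at every point of $\re s=1$, then the corresponding causal operators on $\Hs$ converge $*$-strongly.
\end{itemize}
For the truncated system we include the term $N_n$ in $L$, which preserves \eqref{split} and \eqref{Fid}. By $(*)$, the truncated operators $F_\kappa$ converge $*$-strongly, and so do the operators $\Psi E_n$. Hence \eqref{Fid} and \eqref{cycle} hold for every admissible $C$.

\begin{thm}\label{thm:unbounded}
Let $A$ be skew-adjoint, let $C$ be admissible, and let the gains satisfy \eqref{G}.
\begin{itemize}
\item[(a)] If the system is well-posed, then Theorem~\ref{thm:output} under its assumption \textup{(b)}, and both parts of Theorem~\ref{thm:state}, remain valid.
\item[(b)] If $\Ys=\mathbb C$ and the system is exactly observable, then $x_j$ converges strongly to the minimizer of $J$ for all $y\in\Hs$ and $x_0\in\Xs$, whether or not the system is well-posed.
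\end{itemize}
\end{thm}

In case (b) the truncated operators $L$ need not be uniformly bounded. The idea is that their large part almost commutes with $\Psi$, so that it can be treated as a scalar on each of its spectral bands. The commutator estimates used for this are standard tools of spectral theory; see \cite{ABG}.

Let $\sigma_n$ be bounded continuous real functions, to be chosen below. For the $n$th truncated system, let $S$ denote the bounded skew-adjoint operator $i\sigma_n(-iA)$ on $E_n\Xs$, and also the bounded skew-adjoint operator $L-\frac12\Gamma$ on $\Hs$. For an operator $K$ between any of these spaces, put $\partial K=SK-KS$. Then $\partial$ obeys the Leibniz rule and $\partial(K^*)=(\partial K)^*$. We call a family of operators, indexed by $n$ and possibly by $\kappa\in(0,1]$, \emph{smooth} if $\norm{\partial^mK}$ is bounded over the family for each $m\ge0$. Sums, products and adjoints of smooth families are smooth.

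\begin{lma}\label{lma:smooth}
Let $A$ be skew-adjoint, $C$ admissible and $\Ys=\mathbb C$. The functions $\sigma_n$ can be chosen so that they converge pointwise to a finite function $\sigma$, the truncated operators $\Psi$ are smooth, and the truncated systems satisfy
\begin{equation}\label{factor}
(I-\kappa^2S^2)\Psi^*W_\kappa=\Psi^*+\kappa V
\end{equation}
with a smooth family $V$.
\end{lma}

\begin{proof}
Admissibility and the formula $C_n(s-A)^{-1}x=\int_0^\infty e^{-st}C_ne^{At}x\,dt$ give $\norm{C_n(s-A)^{-1}}\le c$ on $\re s=1$. Since $A$ is normal, $(s-A)^{-1}C_n^*$ has the same norm. With \eqref{realpart} we get, uniformly in $n$,
\begin{equation}\label{Hbound}
0\le\re H_n(s)\le c,\qquad |H_n'(s)|\le c\qquad(\re s=1).
\end{equation}
Fix $\varphi\in C_c^\infty(-2T,2T)$ with $\varphi=1$ on $[0,T]$. There are Schwartz functions $\psi_0,\psi_1$ such that
\[
\varphi(t)=\int_{\mathbb R}\psi_0(\nu)e^{i\nu t}d\nu=e^{-t}\int_{\mathbb R}\psi_1(\nu)e^{i\nu t}d\nu,
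\]
and $\int\psi_1=1$. With the scalar kernel $k_n(t)=C_ne^{At}C_n^*$, define
\[
\zeta_n(\omega)=N_n+\int_0^\infty\varphi(t)k_n(t)e^{-i\omega t}dt=\int_{\mathbb R}\psi_1(\nu)H_n(1+i\omega-i\nu)\,d\nu .
\]
By \eqref{Hbound}, $|\zeta_n(\omega)-H_n(1+i\omega)|\le c$, so $|\re\zeta_n|\le c$. By dominated convergence, $\zeta_n$ converges pointwise. We take $\sigma_n=\im\zeta_n$ and put $Z=\zeta_n(-iA)$. Then $Z-S$ is uniformly bounded, and $\partial(Z-S)=0$. Also $\partial e^{At}=0$.

Because $k_n$ is scalar, we have for $t\in[0,T]$
\[
(\Psi Zx)(t)=N_nC_ne^{At}x+\int_{-2T}^t\varphi(t-s)k_n(t-s)C_ne^{As}x\,ds .
\]
The first term and the integral over $(0,t)$ together form $(L\Psi x)(t)$. In the rest we insert the Fourier representation of $\varphi$ and split $(-2T,0)$ into two intervals of length $T$. With $M_\nu$ denoting multiplication by $e^{i\nu t}$ on $\Hs$, this gives
\begin{equation}\label{dPsi}
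\begin{split}
\partial\Psi={}&\Psi(Z-S)-\tfrac12\Gamma\Psi\\
&-\sum_{l=1}^2\int_{\mathbb R}\psi_0(\nu)e^{i\nu lT}M_\nu\Psi e^{AlT}\Psi^*M_{-\nu}\Psi e^{-AlT}d\nu .
\end{split}
\end{equation}
The operator $K_\nu=M_{-\nu}LM_\nu-L$ has transfer function $H_n(s+i\nu)-H_n(s)$. Thus $\norm{K_\nu}\le c|\nu|$ by \eqref{Hbound}. It commutes with $L$, since both are scalar causal convolutions. Therefore
\begin{equation}\label{dM}
\partial M_\nu=M_\nu K_\nu-\tfrac12[\Gamma,M_\nu],\qquad \partial K_\nu=-\tfrac12[\Gamma,K_\nu].
\end{equation}

We claim that, uniformly in $n$, $\partial^m\Psi$ is bounded and $\partial^mM_\nu$, $\partial^mK_\nu$ are bounded by polynomials in $|\nu|$. This is true for $m=0$. If it is true up to order $m$, apply $\partial^m$ to \eqref{dPsi} and \eqref{dM}. The Leibniz rule, $\Gamma=\Psi\Psi^*$ and the rapid decay of $\psi_0$ give the claim for $m+1$. So $\Psi$ is smooth.

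Since $\norm{F_\kappa}\le1$ and $\partial F_\kappa=-\frac\kappa2F_\kappa(\partial\Gamma)F_\kappa$, the family $F_\kappa$ is smooth too. For any $K:\Hs\to E_n\Xs$,
\begin{align*}
(I-\kappa S)KF_\kappa^*&=K-\kappa\big(\partial K+\tfrac12K\Gamma\big)F_\kappa^*,\\
(I+\kappa S)KF_\kappa&=K+\kappa\big(\partial K-\tfrac12K\Gamma\big)F_\kappa .
\end{align*}
Apply the first identity to $K=\Psi^*$, and the second to the resulting operator. This gives \eqref{factor}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
(a) Now $H$ is the transfer function of a bounded operator $L$ on $\Hs$, and $F_\kappa=(I+\kappa L)^{-1}$. Thus \eqref{Fid} implies \eqref{split}. The proofs in question use only \eqref{split}, \eqref{loops} and the boundedness of $L$ and $\Psi$.

(b) \emph{Step 1: spectral bands.} We work first with the truncated systems. Choose $\theta\in C_c^\infty(-1,1)$ with $0\le\theta\le1$ and $\sum_{a\in\mathbb Z}\theta(\cdot-a)=1$. Let $R\ge1$, and put
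\[
\Sigma=-iS,\qquad \theta_a=\theta(\Sigma/R-a),\qquad w_a=(1+a^2)^{-1}.
\]
We claim that every smooth family $K$ satisfies
\begin{equation}\label{bands}
\norm{[\theta_a,K]u}\le\frac cR\sum_bw_{a-b}\norm{\theta_bu},\qquad
\norm{\theta_aKu}\le c\sum_bw_{a-b}\norm{\theta_bu},
\end{equation}
with $c$ independent of $n$, $\kappa$, $R$, $a$ and $u$.

The second bound follows from the first. For the first, write $u=\sum_b\theta_bu$. The Fourier representation of $\theta$ and the bound $\norm{[e^{it\Sigma},K]}\le|t|\norm{\partial K}$ give $\norm{[\theta_a,K]}\le c/R$. This handles the terms with $|a-b|\le2$. For the other terms,
\[
[\theta_a,K]\theta_b=\theta_a\Pi_aK\Pi_b\theta_b,
\]
where $\Pi_a$ is the spectral projection of $\Sigma$ for $[R(a-1),R(a+1)]$. If $a\ge b+3$, then
\[
\Pi_aK\Pi_b=\int_0^\infty e^{-t\Sigma}\Pi_a[\Sigma,K]\Pi_be^{t\Sigma}dt,
\]
so $\norm{\Pi_aK\Pi_b}\le\norm{\Pi_a(\partial K)\Pi_b}/(R(a-b-2))$. Using this twice gives $\norm{\Pi_aK\Pi_b}\le cR^{-2}w_{a-b}$. The case $b\ge a+3$ follows by taking adjoints. This proves \eqref{bands}.

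\emph{Step 2: one cycle on one band.} Let $\kappa R\le1$ and $2\kappa\norm G\le1$. The vector $\chi$ is annihilated by the truncated $\Psi^*$ as well. For $\eps\in E_n\Xs$ put $\eps'=\eps+2\kappa\Psi^*W_\kappa(\chi-\Psi\eps)$. By \eqref{factor},
\[
\eps'=\eps-2\kappa\,q(\Sigma)\big(G\eps+\kappa V\Psi\eps-\kappa V\chi\big),\qquad q(\lambda)=(1+\kappa^2\lambda^2)^{-1}.
\]
Since $|(\log q)'|\le\kappa$, we can write $\theta_aq(\Sigma)=q(Ra)(I+B_a)\theta_a$ with $\norm{B_a}\le2\kappa R$. Hence
\begin{align*}
\theta_a\eps'={}&\big(I-2\kappa q(Ra)G\big)\theta_a\eps\\
&-2\kappa q(Ra)\Big([\theta_a,G]\eps+B_a\theta_aG\eps+\kappa(I+B_a)\theta_a(V\Psi\eps-V\chi)\Big).
\end{align*}
The truncated $G$ is at least $\delta I$ on $E_n\Xs$, and $G$, $V\Psi$, $V$ are smooth. With $t_a(\kappa)=2\delta\kappa q(Ra)\le1$, the bounds \eqref{bands} give
\begin{equation}\label{oneband}
\begin{split}
\norm{\theta_a\eps'}\le{}&(1-t_a(\kappa))\norm{\theta_a\eps}\\
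&+t_a(\kappa)\,c_0\sum_bw_{a-b}\Big((R^{-1}+\kappa R)\norm{\theta_b\eps}+\kappa\norm{\theta_b\chi}\Big),
\end{split}
\end{equation}
where $c_0$ does not depend on $n$, $\kappa$, $R$ or $a$. Fix $R$ so large that $\tilde w=2c_0w/R$ has $\ell^1$-norm at most $\frac12$. We may assume that all gains satisfy $\kappa_j\le R^{-2}$ and $2\kappa_j\norm G\le1$, with the untruncated $G$.

\emph{Step 3: removing the truncation.} Let $\eps_j=x_j-x^o$ be the errors for the original system. Take $\eps=E_n\eps_{j-1}$ and $\kappa=\kappa_j$ in \eqref{oneband}, and let $n\to\infty$. Then $\eps'\to\eps_j$. On $\Xs$, the operators $\theta(\sigma_n(-iA)/R-a)$ converge strongly to $\Theta_a=\theta(\sigma(-iA)/R-a)$, and
\begin{equation}\label{frame}
\tfrac12\norm x^2\le\sum_a\norm{\Theta_ax}^2\le\norm x^2\qquad(x\in\Xs).
\end{equation}
Along a subsequence of $n$, independent of $j$, every $\norm{\theta_b\chi}$ has a limit $\gamma_b$. By Fatou's lemma, $\gamma\in\ell^2$. Put $p_j(a)=\norm{\Theta_a\eps_j}$. Dominated convergence in \eqref{oneband} gives
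\[
p_j(a)\le(1-t_a(\kappa_j))p_{j-1}(a)+t_a(\kappa_j)\big(\tilde w*p_{j-1}+c_0\kappa_j\,w*\gamma\big)(a),
\]
where $*$ is convolution on $\mathbb Z$. For each $a$, \eqref{G} implies $\sum_jt_a(\kappa_j)=\infty$.

\emph{Step 4: convergence.} The sequence $\mu_k=\max_{0\le j\le k}p_j$ is in $\ell^2$, and \eqref{scalar} gives $\mu_k\le p_0+\tilde w*\mu_k+c_0w*\gamma$. By Young's inequality,
\[
\norm{\mu_k}_{\ell^2}\le2\norm{p_0+c_0w*\gamma}_{\ell^2}\qquad\text{for all }k.
\]
So $\sup_jp_j\in\ell^2$. The second part of \eqref{scalar} and Fatou's lemma now show that $p=\limsup_jp_j$ satisfies $p\le\tilde w*p$, and hence $p=0$. By dominated convergence $\norm{p_j}_{\ell^2}\to0$, and \eqref{frame} gives $\eps_j\to0$.
\end{proof}

\subsection{Necessity of the assumptions}\label{sec:limits}

Condition \eqref{G} is needed already for the simplest system.

\begin{thm}
Let $\Xs=\Ys=\mathbb C$, $A=0$ and $C=1$. If $J(x_j)\to\inf J$ for all $y$ and $x_0$, then \eqref{G} holds.
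\end{thm}

\begin{proof}
The assumption means that $x_j$ tends to the mean value of $y$. Solving \eqref{observers} gives
\[
x_j=e^{-2\kappa_jT}x_{j-1}+b(\kappa_j),\qquad b(\kappa)=\kappa\int_0^T\big(e^{-\kappa t}+e^{-\kappa(2T-t)}\big)y(t)\,dt .
\]
The choice $y=0$, $x_0=1$ forces $\sum\kappa_j=\infty$. The choice $y(t)=T/2-t$ forces $b(\kappa_j)\to0$. For this $y$, the continuous function $b$ is positive on $(0,\infty)$, because the weight is strictly decreasing in $t$, and $b(\kappa)\to T/2$ as $\kappa\to\infty$. Hence $\kappa_j\to0$.
\end{proof}

Theorem~\ref{thm:unbounded}(b) does not extend to two outputs. In the following example a large transfer function makes the observers ignore the first output at certain frequencies, where the second output is weak.

\begin{thm}\label{thm:two}
There is an exactly observable system with skew-adjoint $A$, admissible $C$ and $\Ys=\mathbb C^2$ that has the following property. For all gains with $\sum\kappa_j=\infty$ and every $x_0$, we have $\sup_jJ(x_j)=\infty$ for all $y$ in a dense $G_\delta$ subset of $\Hs$.
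\end{thm}

\begin{proof}
Let $T=2\pi$ and $\Xs=\ell^2(\Lambda)$, where $\Lambda=\{\pm(4^p+l):p\ge1,\ 0\le l\le p\}$. Let $(\eta_p)$ take each of the values $1,\frac12,\frac13,\dots$ infinitely often. Define column vectors $c_{\pm4^p}=(1,\eta_p)$, and $c_k=(1,0)$ for the other $k\in\Lambda$. Put
\[
(Ax)_k=ikx_k,\qquad Cx=\sum_{k\in\Lambda}x_kc_k .
\]
By Parseval's identity $2\pi I\le G\le4\pi I$, so $C$ is admissible and the system is exactly observable. Since $\sum_{k\in\Lambda}1/|k|<\infty$, we can take $N_n=0$, and then $H(s)=\sum_kc_kc_k^*/(s-ik)$. By \eqref{cycle}, $r_m=Q_m(y-\Psi x_0)$ with
\[
Q_m=(I-2\kappa_m\Gamma W_{\kappa_m})\cdots(I-2\kappa_1\Gamma W_{\kappa_1}).
\]
By the Banach--Steinhaus theorem it suffices to show $\sup_m\norm{Q_m}=\infty$.

Fix one of the values $\eta$, and let $p\to\infty$ through the indices with $\eta_p=\eta$. Let $U_p$ be multiplication by $e^{i4^pt}$ on $\Hs$. Every $k\in\Lambda$ outside $\{4^p,\dots,4^p+p\}$ satisfies $|k-4^p|\ge\frac12\max(4^p,|k|)$. Thus, for fixed $s$,
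\[
H(s+i4^p)=\begin{bmatrix}\sum_{l=0}^p(s-il)^{-1}&\eta/s\\ \eta/s&\eta^2/s\end{bmatrix}+o(1).
\]
The upper left entry tends to infinity in modulus, so
\[
\big(I+\kappa H(s+i4^p)\big)^{-1}\to\diag\big(0,(1+\kappa\eta^2/s)^{-1}\big).
\]
By $(*)$, $U_p^*W_\kappa U_p\to\diag(0,W^0_\kappa)$ strongly, where $W^0_\kappa$ belongs to the scalar system $A=0$, $C=\eta$.

On the $k$th Fourier mode, $\Gamma$ acts as $2\pi c_kc_k^*$ if $k\in\Lambda$, and as zero otherwise. Hence $U_p^*\Gamma U_p(0,g)\to(\eta,\eta^2)\int_0^{2\pi}g\,dt$ for every $g\in L^2(0,2\pi)$. It follows that $U_p^*(I-2\kappa\Gamma W_\kappa)U_p$ converges strongly to the map
\[
(g_1,g_2)\mapsto(g_1,g_2)-2\kappa\,(\eta,\eta^2)\int_0^{2\pi}W^0_\kappa g_2\,dt .
\]
This map preserves $\eta g_1-g_2$. On $g_2$ it acts as one cycle of the scalar system acts on its residual, so it multiplies a constant $g_2$ by $e^{-4\pi\eta^2\kappa}$. Starting from $(0,1)$ and taking the first component after $m$ cycles, we obtain
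\[
\norm{Q_m}\ge\eta^{-1}\big(1-e^{-4\pi\eta^2(\kappa_1+\dots+\kappa_m)}\big).
\]
Let $m\to\infty$ and then $\eta\to0$.
\end{proof}

Finally, assumptions (a) and (b) of Theorem~\ref{thm:output} cannot both be omitted. The proof uses the classical example of an analytic function with almost constant modulus and unbounded argument.

\begin{thm}
There are a bounded skew-adjoint $A$, a bounded $C$, gains satisfying \eqref{G} and a measurement $y$ such that $\sup_jJ(x_j)=\infty$ for $x_0=0$.
\end{thm}

\begin{proof}
Let $T=1$, and suppose that a finite list of gains and a number $\kappa\in(0,1)$ are given. We shall construct a finite-dimensional system with $A^*=-A$ and $\norm A,\norm C\le1$, and a finite continuation of the list by gains at most $\kappa$ with sum at least $1$, such that the map from the initial to the final residual has arbitrarily large norm. The theorem then follows by repeating this with $\kappa\to0$ and norms tending to infinity, taking the direct sum of the systems, and applying the Banach--Steinhaus theorem.

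\emph{The system.} Let $(L_0u)(t)=\int_0^tu$ on $L^2(0,1)$, let $\phi(t)=\sqrt{12}(t-\frac12)$, and put
\[
d(s)=\min_{\alpha\in\mathbb C}\ip{(I+s^2L_0L_0^*)^{-1}(\phi+\alpha),\phi+\alpha},\qquad s\ge0 .
\]
This function is continuous and strictly decreasing, with $d(0)=1$. Choose $\beta,\eta>0$ so that
\[
g(\lambda)=\beta\exp\Big(i\eta\log\frac{1+\lambda}{1-\lambda}\Big)=\sum_{k\ge0}g_k\lambda^k
\]
satisfies $d(\kappa)\le|g|^2\le d(\kappa/2)$ in the unit disc. On $\mathbb C^\ell$, $\ell\ge2$, define the triangular Toeplitz matrix $(Uv)_m=\sum_{k=0}^{\ell-m}g_kv_{m+k}$. We have $\norm U\le\sup|g|$ and $\norm{U^{-1}}\le\sup|1/g|$. So there is a positive definite matrix $B$ with $\frac12I\le B^2\le I$ and $d(\kappa B^2)=U^*U$. For small $h>0$, define on $\mathbb C^\ell\times\mathbb C^\ell$
\[
A(p,q)=(\Omega q,-\Omega^*p),\quad C(p,q)=Bp,\quad \Omega=B^{-1}\diag(h,h^2,\dots,h^\ell).
\]
As $h\to0$, we have $L\to L_0\otimes B^2$ in norm. Also $\Psi=\Phi_h\diag(I,h,\dots,h^\ell)$, where $\Phi_h$ tends to the injective map $(p,q)\mapsto Bp+tq$.

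\emph{One stage.} For $1\le m<\ell$, stage $m$ consists of $\lfloor h^{-2m-1}\rfloor$ cycles with a constant gain $\kappa'\le\kappa$. Put $D=D_{\kappa'}$ and $\tilde\Gamma=D^{1/2}\Gamma D^{1/2}\le I$. By \eqref{midpoint}, each cycle multiplies $D^{1/2}r$ by $(I-\kappa'\tilde\Gamma)(I+\kappa'\tilde\Gamma)^{-1}$.

The first $\ell+m$ columns of $\Psi$ contribute to $\tilde\Gamma$ an operator of rank $\ell+m$ whose nonzero eigenvalues are at least $ch^{2m}$, with $c>0$. The other columns contribute $O(h^{2m+2})$. So $\tilde\Gamma$ has $\ell+m$ eigenvalues that are at least $ch^{2m}$, their eigenspace is within an angle $O(h^2)$ of the range of the first contribution, and the rest of the spectrum is $O(h^{2m+2})$. In the limit $h\to0$, stage $m$ therefore replaces $r$ by the minimizer of $\ip{D\,\cdot,\cdot}$ on
\[
r+\{p+\phi v:\ p,v\in\mathbb C^\ell,\ v_{m+1}=\dots=v_\ell=0\}.
\]
If $r$ equals $\phi v$ up to a constant function, this amounts to minimizing $\ip{d(\kappa'B^2)v,v}$ over $v_1,\dots,v_m$, as one sees by diagonalizing $B$.

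\emph{All stages.} Start from the unit vector $r_0=\phi v$ with $v=(0,\dots,0,1)$. In the limit $h\to0$, the given list of gains changes $r_0$ only by a constant function, since the limit of $\Gamma$ maps into the constants. Append the stages $m=\ell-1,\dots,1$, with gain $\kappa$ when $\ell-m$ is even and gain $\kappa''$ when it is odd. Let $h\to0$ and then $\kappa''\to0$.

The stages with odd $\ell-m$ minimize $|v|$, and so set $v_m=0$. The others minimize $|Uv|$, and so set $(Uv)_m=0$. Later stages do not change $v_m,\dots,v_\ell$. Thus the final values $v_\ell,v_{\ell-1},\dots,v_1$ are the first $\ell$ Taylor coefficients of
\[
\frac{2g(0)}{g(\lambda)+g(-\lambda)}=\sec\Big(\eta\log\frac{1+\lambda}{1-\lambda}\Big).
\]
This function has a pole in the unit disc, so its coefficients are unbounded. The limiting final residual has norm at least $|v|$. It remains to choose $\ell$ large, then $\kappa''$ small, and then $h$ small.
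\end{proof}

\section{Wave and heat equations}\label{sec:examples}

The damped wave equation $u_{tt}=\Delta u-\epsilon u_t$ is treated in \cite{Aalto} for small $\epsilon$ and under exact observability. Theorems~\ref{thm:output} and~\ref{thm:state}(b) apply to it, with their conditions on the gains, for every $\epsilon\ge0$ and every bounded output operator. They concern the exact correction $P(t)$, and say nothing about its scalar approximation in \cite[Section~4]{Aalto}.

For the half-wave equation $z_t=i(-\Delta)^{1/2}z$ in $L^2(0,\pi)$ with the Neumann Laplacian, let the output be the value at the left endpoint. The state $\sum_{k\ge0}a_k\cos(k\,\cdot)$ produces the output $\sum_{k\ge0}a_ke^{ikt}$. So $C$ is admissible, and the system is exactly observable for $T\ge2\pi$. It is not well-posed, because
\[
\im\big(H(s)-H(1)\big)=\frac2\pi\sum_{k\ge1}\Big(\frac k{s^2+k^2}-\frac k{1+k^2}\Big)\to-\infty\qquad(s\to+\infty).
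\]
By Theorem~\ref{thm:unbounded}(b), the estimates still converge to the minimizer of $J$ under \eqref{G}.

Finally, let $A$ be the Dirichlet Laplacian in $L^2$ of a smooth bounded connected domain, and let $C$ be the restriction to a nonempty open subset. Then $P(t)=e^{2At}$, and \eqref{observers} has a unique solution. The system is not exactly observable, but it satisfies $\norm{e^{AT}x}\le c\norm{\Psi x}$ for all $x$, which is the dual form of the null controllability theorem of Lebeau and Robbiano \cite{LR}. Take nonincreasing gains satisfying \eqref{G}. By Theorem~\ref{thm:output}, $\Psi x_j\to y-\chi$, so $e^{AT}x_j$ converges for every $y\in\Hs$. By \eqref{loops}, the observer states $z^+(T)$ have the same limit. If $y=\Psi z_0+\nu$ with noise $\nu\in\Hs$, then $y-\chi-\Psi z_0$ is an orthogonal projection of $\nu$. The limit therefore lies within $c\norm\nu$ of the true final state $e^{AT}z_0$, even when $J$ has no minimizer.

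\end{document}
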